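# Learning the Future Without the Past: Minimax-Optimal Forecasting by Target Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Several recent forecasters train an autoencoder on future windows and align the predictor with its code. That autoencoder receives no extra data and never sees the history, so it is unclear why it should help. We prove that it does, without a linear, Gaussian or low-rank model, and we determine by how much. Suppose that future windows have energy at most $V$, that there are $m$ training pairs per feature and $n$ in total, and that past and future share at most $I$ nats of Rényi-2 information. Direct least squares pays excess risk up to order $V/m$. A greedy sparse autoencoder, trained on the same $n$ futures, lowers this to

$$O\!\left(\frac{B(mI)}{m}+\frac{e^{I}V\log^2 n}{n}\right),$$

where $B(R)$ is the energy of the future that can be reconstructed from $R$ nats. A lower bound against all learners matches the minimax rate up to the factor $\log^2 n$. The proof also bounds the risk for any autoencoder of the targets, with no penalty for its complexity.

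## 1 Introduction

TimeAlign (Hu et al., 2025) adds to a forecaster a branch that reconstructs the target window, and pulls the predictive representation toward the code of that branch. Its authors attribute the gains to better generalization and to the mutual information between representation and target. Their generalization argument treats a Gaussian linear model with one signal coordinate, where reconstruction means taking the top principal component. Three obstacles separate this example from a general explanation.

❶ *Reconstruction cannot see what is predictable.* The branch is trained on futures alone. It may spend its capacity on unpredictable variation and discard the signal, a failure documented for perception by Balestriero and LeCun (2024).

❷ *The code is learned from the forecaster's own sample.* A code of $\log n$ nats can memorize $n$ training futures. Useful codes are often much longer, so their training performance need not reflect their population performance.

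❸ *The competitor is supervised.* Beating ordinary least squares is a weak test, since another learner could choose its target representation after looking at the histories.

These obstacles raise one question: ***can a representation of the future, learned without the past and without extra data, give the best possible forecaster?***

We show that it can, in the minimax sense and up to logarithms. If past and future share $I$ nats, then any predictable signal left in a reconstruction residual can be detected from the residual alone, using $e^I$ directions. An autoencoder that keeps removing the best $e^I$ directions soon leaves little that the past could predict. Because it never sees the histories, they remain independent given its output, however much it overfits.

Our contributions are the following.

① ***A Guarantee for Every Autoencoder.*** The excess risk is controlled by two in-sample quantities of the reconstruct branch, whatever its architecture (Theorem 1).

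② ***An Optimal Reconstruct Branch.*** For every target law, a greedy autoencoder nearly minimizes this guarantee among all autoencoders. The resulting risk is governed by the rate–distortion curve of the future (Theorems 2 and 3).

③ ***Matching Limits.*** No learner improves the minimax rate by more than $\log^2 n$ (Theorem 4). Fixed linear transformations of the target can be polynomially worse (Proposition 6).

## 2 Related Works

### 2.1 Target Representations in Forecasting

Regression on compressed targets goes back to random projections (Hsu et al., 2009) and principal components (Tai and Lin, 2012) for multi-label prediction. Jarrett and van der Schaar (2020) prove uniform stability for linear target-embedding autoencoders. Hu et al. (2025) and Yang et al. (2026) develop nonlinear versions for forecasting. The closest risk bounds that we know are for reduced-rank regression (Bunea et al., 2011) and its extension under spectral assumptions on signal and noise (Brogat-Motte et al., 2022). Those estimators choose a linear output subspace using the covariates. Ours is nonlinear, chooses its code without the covariates, and needs no spectral assumption.

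### 2.2 Information and Representation Learning

Information between past and future measures the complexity of prediction in Bialek et al. (2001) and Sharan et al. (2018). Stiles and Wornell (2026) study what a rate-limited code of the *input* preserves for several tasks. Conde Mendes et al. (2026) give a model in which nonlinear autoencoders find structure that principal components miss.

We use several existing ideas. The autoencoder combines multistage vector quantization (Juang and Gray, 1982) with matching pursuit (Mallat and Zhang, 1993). Conditioning on the responses is familiar from inverse regression (Li, 1991) and conditional randomization (Candès et al., 2018). The proofs use random codebooks (Wyner, 1975), the projection union bound of Gao (2015), a PAC-Bayesian margin argument (McAllester, 2003), and an energy increment (Frieze and Kannan, 1999; Feldman et al., 2013).

## 3 Method

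### 3.1 Problem Definition

We observe $n\ge3$ independent copies $(X_j,Y_j)$ of a history $X$ and a future window $Y\in\mathbb R^T$. The history lies in any standard Borel space. Write $\mu(x)=\mathbb E[Y\mid X=x]$ and $\|h\|^2=\mathbb E|h(X)|^2$. For an array $v=(v_1,\dots,v_n)$, write $\|v\|_n^2=\frac1n\sum_j|v_j|^2$. Logarithms are natural, $\mathrm{MI}$ is Shannon mutual information, and $C,c>0$ are absolute constants.

We make two assumptions on the law.

**(A1)** $|Y|^2\le V$ almost surely.

**(A2)** The joint law has a density $\rho$ with respect to $P_X\otimes P_Y$, and for an integer $K\ge2$,
$$\chi:=\iint\rho^2\,dP_X\,dP_Y\le K .$$

Put $I=\log K$. The quantity $\log\chi$ is the Rényi-2 information between past and future, and Jensen's inequality gives $\mathrm{MI}(X;Y)\le I$. Transforming $X$ and $Y$ separately, for example by clipping or normalizing each window, cannot increase $\chi$.

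The **reconstruction curve** of the future is
$$B(R)=\sup_{Z:\ \mathrm{MI}(Y;Z)\le R}\mathbb E\big|\mathbb E[Y\mid Z]\big|^2 .$$
It equals $\mathbb E|Y|^2$ minus the distortion–rate function. It is nonnegative, nondecreasing and, by time sharing, concave. Hence $B(R)/R$ is nonincreasing.

### 3.2 Predict Branch

A backbone supplies features $\phi(X)\in\mathbb R^p$ with invertible second-moment matrix $\Sigma$. We assume:

**(A3)** $\phi(X)^\top\Sigma^{-1}\phi(X)\le\Lambda$ almost surely, and $m:=n/\Lambda\ge8\log(np)$.

For balanced one-hot features $\Lambda=p$, so $m$ is the number of samples per feature. The excess risk of a learned forecaster is
$$\mathcal E(\hat f)=\mathbb E|Y-\hat f(X)|^2-\min_M\mathbb E|Y-M\phi(X)|^2 ,$$
where the first expectation includes the training sample. We do not assume that $\mu$ is linear in $\phi$.

### 3.3 Reconstruct Branch

A **blind autoencoder** is any rule that computes reconstructions $g_1,\dots,g_n$ from $Y_1,\dots,Y_n$ and an independent random seed. We require its residuals $r_j=Y_j-g_j$ to satisfy $|r_j|^2\le4V$.

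We measure the structure left in a residual by its **$K$-direction energy**. For a random vector $W$ and an array $w$, let
$$S_K(W)=\max_{u_1,\dots,u_K}\mathbb E\max_a\langle W,u_a\rangle^2,\qquad \hat S_K(w)=\max_{u_1,\dots,u_K}\frac1n\sum_j\max_a\langle w_j,u_a\rangle^2,$$
where the $u_a$ are unit vectors. The square roots of these quantities are seminorms, and $\hat S_K(w)\le\|w\|_n^2$.

The **greedy autoencoder** has depth $t$ and accuracy $\alpha\in(0,1]$. It starts from $r^0_j=Y_j$ and repeats two steps for $s=1,\dots,t$.

1. Choose $K$ unit vectors with $e_s:=\frac1n\sum_j\max_a\langle r_j^{s-1},u_{s,a}\rangle^2\ge\alpha\,\hat S_K(r^{s-1})$.
2. For each $j$, let $u$ be a maximizing direction, and set $r^s_j=r^{s-1}_j-\langle r^{s-1}_j,u\rangle u$.

It then finds an index $s_*$ minimizing $e_s$ and outputs $r=r^{s_*-1}$ and $g=Y-r$. Each layer is a tied-weight, winner-take-all autoencoder trained to reconstruct the previous residual. With one direction per layer it would compute principal components. Note that $|r_j|\le|Y_j|$.

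### 3.4 Alignment

We regress the reconstructions on the features:
$$\hat M\in\arg\min_M\sum_j|g_j-M\phi(X_j)|^2 .$$
The forecast $\hat f(x)$ is the projection of $\hat M\phi(x)$ onto the ball of radius $\sqrt V$. The greedy autoencoder has a linear decoder, so this is the same as aligning a linear head with the latent code by least squares and then decoding.

## 4 Theoretical Analysis

Throughout this section we assume (A1)–(A3).

### 4.1 A Blind Autoencoder Pays Nothing for Its Complexity

Given the futures and the seed, the $X_j$ are independent with densities $\rho(\cdot,Y_j)$. So for every bounded $h$, the training correlation $\frac1n\sum_j\langle g_j,h(X_j)\rangle$ has conditional mean $\int\langle\tilde\mu,h\rangle\,dP_X$, where
$$\tilde\mu(x)=\frac1n\sum_j g_j\,\rho(x,Y_j).$$
Thus $\tilde\mu$ is the signal that the reconstructions present to any backbone.

**Theorem 1.** *For every blind autoencoder,*

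*(a)* $\displaystyle\ \mathbb E\|\tilde\mu-\mu\|^2\le40\,\mathbb E\hat S_K(r)+132\,\frac{KV\log n}{n}$;

*(b)* $\displaystyle\ \mathcal E(\hat f)\le C\left(\mathbb E\hat S_K(r)+\frac{\mathbb E\|g\|_n^2}{m}+\frac{KV\log n}{n}\right)$.

The proof is in Appendix A. The first term in (b) bounds the bias and the second the variance. Both depend only on the output of the autoencoder on the training futures. Perfect reconstruction returns direct least squares, so a useful branch must be lossy.

### 4.2 Greedy Reconstruction Is Nearly Optimal for Every Target Law

Define the best population trade-off between these two terms by
$$\Gamma_t=\inf_{Y=G+W}\left\{S_K(W)+\frac{\mathbb E|G|^2}{t}\right\}.$$
The infimum is over all random decompositions of $Y$, possibly on a larger probability space.

**Theorem 2.** *Let $t\ge1$ be an integer.*

*(a) Every blind autoencoder satisfies $\mathbb E[\hat S_K(r)+\|g\|_n^2/t]\ge\Gamma_t$.*

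*(b) The greedy autoencoder of depth $t$ satisfies*
$$\mathbb E\left[\hat S_K(r)+\frac{\|g\|_n^2}{t}\right]\le\frac C\alpha\left(\Gamma_t+\frac{KV\log^2n}{n}\right).$$

*(c) $\Gamma_t\le10\,B(tI)/t$.*

The proof is in Appendix B. The code has $K^t$ possible activation patterns, yet the estimation term in (b) depends on neither $t$ nor $T$.

Take $t=\lceil m\rceil$, so that $m\le t\le2m$. Combining Theorems 1(b) and 2 with $B(tI)/t\le B(mI)/m$ gives our main upper bound.

**Theorem 3.** *The greedy autoencoder of depth $t=\lceil m\rceil$, followed by least squares on the same sample, achieves*
$$\mathcal E(\hat f)\le\frac C\alpha\left(\Gamma_t+\frac{KV\log^2n}{n}\right)\le\frac {C'}\alpha\left(\frac{B(mI)}{m}+\frac{e^IV\log^2n}{n}\right),$$
*where $C'=10C$.*

Each feature is now charged only for the energy that $mI$ nats can reconstruct. The full energy $V$ is paid $K\log^2n$ times rather than $p$ times.

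### 4.3 Supervision Cannot Improve the Rate

Let $m$ be an integer, $n=mp$ and $2\le K\le p$. Let $\beta:[0,\infty)\to[0,V]$ be concave and nondecreasing, with $\beta(I)>0$. Let $\mathcal P$ consist of the laws satisfying (A1) and (A2) for which $X$ is uniform on $\{1,\dots,p\}$ and
$$B(R)\le\beta(R)\quad\text{for } I\le R\le mI .$$
We use one-hot features, so $\Lambda=p$ and $\mathcal E(\hat f)=\mathbb E\|\hat f-\mu\|^2$.

**Theorem 4.** *If $T\ge8mIV/\beta(mI)$, then*
$$c\left(\frac{\beta(mI)}m+\min\Big\{\beta(I),\frac{KV}n\Big\}\right)\le\inf_{\hat f}\sup_{\mathcal P}\mathcal E(\hat f)\le C\left(\frac{\beta(mI)}m+\min\Big\{\beta(I),\frac{KV\log^2n}n\Big\}\right).$$
*The infimum is over all learners. The upper bound is attained by the forecaster of Theorem 3 with $\alpha=1$, or by the zero forecast.*

The proof is in Appendix C. In particular, the exponential dependence on $I$ in Theorem 3 is necessary.

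### 4.4 The Backbone and the Information Can Be Learned

**Corollary 5.** *Let $\Phi$ be a finite family of backbones, each satisfying (A3) with the same $\Lambda$. From $2n$ pairs, and without knowing $K$, one can construct $\hat f$ with*
$$\mathbb E|Y-\hat f(X)|^2\le\min_{\phi\in\Phi,\,M}\mathbb E|Y-M\phi(X)|^2+C\left(\frac{B(mI)}m+\frac{KV\log^2n}n\right)+\frac{8V\log(n|\Phi|)}n .$$

*Proof.* On the first $n$ pairs, apply Theorem 3 with $\alpha=1$ for each $\phi\in\Phi$ and each width in $\{2,\dots,n\}$. Squared loss is $1/(8V)$-exp-concave on the ball of radius $\sqrt V$. For an $\eta$-exp-concave loss, mirror averaging of $N$ fixed forecasters on $n$ fresh pairs has expected loss at most that of the best one plus $\log N/(\eta n)$ (Juditsky et al., 2008). Apply this to the remaining pairs. If $K>n$, the claim holds because the loss is at most $4V$. ∎

## 5 Examples

### 5.1 Hidden Regimes

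Suppose that $X$ and $Y$ are independent given a state $S$ with $K$ values, as in a hidden Markov model with arbitrary emissions. By data processing,
$$\chi\le\sum_s\frac{\mathbb E\,[P(S=s\mid Y)^2]}{P(S=s)}\le K. \tag{1}$$
So (A2) holds for every look-back length and every horizon.

Suppose also that $Y=G+W$, where $W$ is $\sigma^2$-sub-Gaussian in every direction. Then $\mathbb E\exp(\langle W,u\rangle^2/4\sigma^2)\le\sqrt2$ for each unit $u$, and Jensen's inequality gives $S_K(W)\le6\sigma^2\log K$. Theorem 3 with $\alpha=1$ yields
$$\mathcal E(\hat f)\le C\left(\sigma^2\log K+\frac{\mathbb E|G|^2}{m}+\frac{KV\log^2n}n\right). \tag{2}$$
The signal $G$ may have any rank. Under white noise, direct least squares pays order $\sigma^2Tp/n$.

### 5.2 Nonlinearity Matters

**Proposition 6.** *For every large integer $m$, there is a problem satisfying (A1)–(A3) in which Theorem 3 gives $\mathcal E\le C\log m$, while least squares on the targets $AY_j$ has excess risk at least $m/8$ for every fixed matrix $A$.*

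The matrix may depend on the true law, so the statement covers population principal components of any rank. The proof is in Appendix D.

## 6 Conclusion

Reconstructing the future without seeing the past is enough for nearly minimax-optimal forecasting. The information shared by past and future sets the width of the reconstruct branch, the number of samples per feature sets its depth, and the rate–distortion curve sets the gain.

The results have limits. They concern independent, bounded windows under squared loss, and a factor $\log^2n$ remains between the bounds. The example of Hu et al. (2025) has a noiseless coordinate, hence infinite information, and is not literally a special case. We do not analyze gradient training of their alignment losses. Each greedy layer solves a nonconvex clustering problem. A top eigenvector gives $\alpha=1/K$ in polynomial time, and we leave open whether constant $\alpha$ can be reached efficiently.

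## Appendix A: Generalization with an Arbitrary Blind Autoencoder

Put $\kappa(x)=\int\rho(x,y)^2P_Y(dy)$. Then $1\le\kappa<\infty$ almost everywhere, and $\int\kappa\,dP_X=\chi\le K$.

### A.1 Predictable Energy Is Visible Without the Past

**Lemma A.** *Let $r(\omega)$ be a bounded random vector on a probability space $(\Omega,Q)$. Let $k(x,\omega)\ge0$ satisfy, almost everywhere,*
$$\int k(x,\omega)P_X(dx)\le1,\qquad \mathbb E_Q\,k(x,\cdot)\le c_1,\qquad \mathbb E_Q\,k(x,\cdot)^2\le c_2\kappa(x).$$
*Then $b(x)=\mathbb E_Q[k(x,\cdot)\,r]$ satisfies $\|b\|^2\le2(c_1+c_2)S_K(r)$.*

*Proof.* The function $b$ is bounded. Write $b(x)=|b(x)|u(x)$ with $|u(x)|=1$, and let $\nu=\kappa P_X/\chi$.

Fix $\omega$. Put $z(x)=|\langle r(\omega),u(x)\rangle|$ and $\tau=\inf\{s\ge0:\nu(z>s)\le1/K\}$, and define
$$\Theta(\omega)^2=\int_0^\infty\min\{1,K\nu(z^2>\theta)\}\,d\theta=\tau^2+K\int(z^2-\tau^2)_+\,d\nu .$$
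Draw $x_1,\dots,x_K$ independently from $\nu$. Since $1-(1-q)^K\ge\frac12\min\{1,Kq\}$, we have $\mathbb E\max_az(x_a)^2\ge\Theta(\omega)^2/2$. The directions $u(x_a)$ do not depend on $\omega$, so averaging over $\omega$ gives
$$\mathbb E_Q\Theta^2\le2S_K(r).$$

Next use $z\le\tau+(z-\tau)_+$, $(z-\tau)_+^2\le(z^2-\tau^2)_+$ and $\chi\le K$. By Cauchy–Schwarz,
$$\begin{aligned}\int k|b|z\,dP_X&\le\tau\left(\int k|b|^2dP_X\right)^{1/2}+\left(K\int(z^2-\tau^2)_+d\nu\right)^{1/2}\left(\int\frac{k^2}{\kappa}|b|^2dP_X\right)^{1/2}\\&\le\Theta(\omega)\left(\int\Big(k+\frac{k^2}\kappa\Big)|b|^2dP_X\right)^{1/2}.\end{aligned}$$
Averaging over $\omega$ and applying Cauchy–Schwarz once more,
$$\|b\|^2=\mathbb E_Q\int k\,\langle r,b\rangle\,dP_X\le\sqrt{2S_K(r)}\,\sqrt{c_1+c_2}\;\|b\|.\qquad∎$$

Taking $Q=P_Y$, $k=\rho$ and $r=Y$ gives
$$\|\mu\|^2\le4S_K(Y). \tag{3}$$

### A.2 Proof of Theorem 1(a)

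We will apply Lemma A to the empirical measure, after removing the parts of $\rho$ that do not concentrate. Fix $x$ and write $\rho_j=\rho(x,Y_j)$. These variables are independent, with mean $1$ and second moment $\kappa=\kappa(x)$. Let $\ell=2\log n$, and split
$$\rho_j=\rho_j'+\rho_j'',\qquad\rho_j'=\rho_j\mathbf 1\{\rho_j^2\le n\kappa/\ell\}.$$
A bar denotes the average over $j$. Call $x$ *good* if $\overline{\rho'}\le2$ and $\overline{\rho'^2}\le3\kappa$, and *bad* otherwise. Then
$$\tilde\mu(x)-\mu(x)=\big(\overline{Y\rho}-\mu(x)\big)-\overline{r\rho''}-\overline{r\rho'}\,\mathbf 1_{\rm bad}-\overline{r\rho'}\,\mathbf 1_{\rm good}.$$
We bound the four terms in turn.

*First term.* It is a centered average, so its second moment is at most $V\kappa/n$.

*Second term.* We have $\mathbb E\rho_j''\le\kappa/\sqrt{n\kappa/\ell}=\sqrt{\ell\kappa/n}$. Hence $\mathbb E(\overline{\rho''})^2\le(\ell+1)\kappa/n$. As $|r_j|^2\le4V$, the second moment is at most $4V(\ell+1)\kappa/n$.

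*Third term.* On $\{\overline{\rho'}>2\}$ we have $\overline{\rho'}\le2(\overline{\rho'}-\mathbb E\overline{\rho'})$. This event therefore contributes at most $4\kappa/n$ to $\mathbb E(\overline{\rho'})^2$.

The variables $\ell\rho_j'^2/(n\kappa)$ lie in $[0,1]$, and their sum has mean at most $\ell$. The Chernoff bound gives
$$\mathbb P(\overline{\rho'^2}>3\kappa)\le e^{(e-1)\ell-3\ell}\le n^{-2}.$$
Since always $(\overline{\rho'})^2\le n\kappa$, this event contributes at most $\kappa/n$. So the third term has second moment at most $20V\kappa/n$.

*Fourth term.* Fix the futures and the seed. Apply Lemma A with $Q$ uniform on $\{1,\dots,n\}$ and $k(x,j)=\rho_j'\mathbf 1_{\rm good}$. Almost surely $\int\rho(x,Y_j)P_X(dx)=1$ for every $j$, so the hypotheses hold with $c_1=2$ and $c_2=3$. The squared $L^2(P_X)$ norm of this term is at most $10\hat S_K(r)$.

Integrating over $x$ and summing gives
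$$\mathbb E\|\tilde\mu-\mu\|^2\le40\,\mathbb E\hat S_K(r)+(100+32\log n)KV/n .\qquad∎$$

### A.3 Proof of Theorem 1(b)

When the sample Gram matrix is invertible, least squares is invariant under invertible linear changes of features. So assume $\Sigma=\mathrm{Id}$ and $|\phi|^2\le\Lambda$. Put $\phi_j=\phi(X_j)$ and
$$M_*=\int\mu\phi^\top dP_X,\quad\tilde M=\int\tilde\mu\phi^\top dP_X,\quad\hat\Sigma=\frac1n\sum_j\phi_j\phi_j^\top,\quad\hat N=\frac1n\sum_jg_j\phi_j^\top .$$

The matrix Chernoff inequality (Tropp, 2012) states that a sum of independent positive semidefinite $p\times p$ matrices, each of norm at most $\Lambda$ and with total mean $n\,\mathrm{Id}$, has smallest eigenvalue at most $n/2$ with probability at most $pe^{-n/(8\Lambda)}$. By (A3) this probability is at most $1/n$. The event contributes at most $4V/n$ to $\mathcal E$.

Outside this event, projection onto the ball only reduces the loss. The excess risk is then at most
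$$\|\hat M-M_*\|_F^2\le4\|\hat N-M_*\hat\Sigma\|_F^2\le12\Big(\|\hat N-\tilde M\|_F^2+\|\tilde M-M_*\|_F^2+\|M_*(\mathrm{Id}-\hat\Sigma)\|_F^2\Big).$$

Given the futures and the seed, $\hat N$ is an average of independent matrices and has mean $\tilde M$. This step uses blindness. It follows that
$$\mathbb E\|\hat N-\tilde M\|_F^2\le\mathbb E\|g\|_n^2/m .$$

By Bessel's inequality, $\|\tilde M-M_*\|_F^2\le\|\tilde\mu-\mu\|^2$, which part (a) controls.

Finally,
$$\mathbb E\|M_*(\mathrm{Id}-\hat\Sigma)\|_F^2\le\frac1n\,\mathbb E\big[|M_*\phi|^2|\phi|^2\big]\le\frac{\|\mu\|^2}m .$$
By (3), $\|\mu\|^2\le4\,\mathbb E\hat S_K(Y_1,\dots,Y_n)\le8\,\mathbb E\hat S_K(r)+8\,\mathbb E\|g\|_n^2$. Adding these bounds and using $m\ge1$ proves the claim. ∎

## Appendix B: Optimality of Greedy Reconstruction

### B.1 A Deterministic Comparison

**Lemma B.** *For any arrays $G,W$ with $Y_j=G_j+W_j$, the greedy autoencoder satisfies*
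$$\hat S_K(r)+\frac{\|g\|_n^2}t\le\frac{10}\alpha\left(\hat S_K(W)+\frac{\|G\|_n^2}t\right).$$

*Proof.* Freeze the directions and assignments chosen by the algorithm. Let $P_s$ act on an array by projecting its $j$-th entry onto the direction assigned to $j$ in layer $s$. Then $P_s$ is an orthogonal projection for $\|\cdot\|_n$, and $\|P_sW\|_n^2\le\hat S_K(W)$. Put $A_s=(\mathrm{Id}-P_s)\cdots(\mathrm{Id}-P_1)$ and $A_0=\mathrm{Id}$. Thus $r^s=A_sY$ and $e_s=\|P_sA_{s-1}Y\|_n^2$.

For $G$, Pythagoras' theorem and the contractivity of $A_s$ give
$$\sum_{s\le t}\|P_sA_{s-1}G\|_n^2\le\|G\|_n^2,\qquad\|G-A_sG\|_n\le2\|G\|_n .$$

For $W$ we reprove Gao's union bound. The arrays $d_s=W-A_sW$ satisfy $d_s=P_sW+(\mathrm{Id}-P_s)d_{s-1}$, and this sum is orthogonal. Hence, for $s\le t$,
$$\|d_s\|_n^2+\sum_{i\le s}\|P_id_{i-1}\|_n^2=\sum_{i\le s}\|P_iW\|_n^2\le t\hat S_K(W).$$
Since $P_sA_{s-1}W=P_sW-P_sd_{s-1}$, we obtain $\sum_{s\le t}\|P_sA_{s-1}W\|_n^2\le4t\hat S_K(W)$.

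Combining the bounds for $G$ and $W$,
$$\sum_{s\le t}e_s\le2\|G\|_n^2+8t\hat S_K(W),\qquad\|g\|_n^2\le8\|G\|_n^2+2t\hat S_K(W).$$
It remains to note that $\hat S_K(r)\le e_{s_*}/\alpha\le\sum_se_s/(\alpha t)$. ∎

### B.2 Directional Energy on a Sample

**Lemma C.** *If $W_1,\dots,W_n$ are independent copies of $W$ and $|W|\le1$, then*
$$\mathbb E\hat S_K(W_1,\dots,W_n)\le16S_K(W)+\frac{13K\log^2n}n .$$

*Proof.* For $\xi\in(\mathbb R^T)^K$, let $\ell_\xi(w)=\mathbf 1\{\max_a|\langle w,\xi_a\rangle|>1\}$. Let $\Pi_v$ be the Gaussian law on $(\mathbb R^T)^K$ with mean $v$ and covariance $\mathrm{Id}/(8\log n)$. Define
$$\Xi=\log\int\exp\Big(\sum_j\ell_\xi(W_j)-2n\,\mathbb E\ell_\xi(W)\Big)\Pi_0(d\xi).$$
An indicator $\ell$ satisfies $\mathbb Ee^{\ell}\le e^{2\mathbb E\ell}$, so $\mathbb E\Xi\le0$. The Donsker–Varadhan inequality gives, simultaneously for all $v$,
$$\int\frac1n\sum_j\ell_\xi(W_j)\,d\Pi_v\le2\int\mathbb E\ell_\xi(W)\,d\Pi_v+\frac{\mathrm{KL}(\Pi_v\|\Pi_0)+\Xi}n . \tag{4}$$

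Fix unit vectors $u_1,\dots,u_K$ and $\theta\in[1/n,1]$. Put $F(w)=\max_a\langle w,u_a\rangle^2$ and $v_a=u_a/\sqrt\theta$. Then $\mathrm{KL}(\Pi_v\|\Pi_0)=4K\log n/\theta$. For $|w|\le1$ we have two bounds.

- If $F(w)>\theta$, symmetry of the Gaussian gives $\int\ell_\xi(w)\,d\Pi_v\ge1/2$.
- If $F(w)\le\theta/4$, all $|\langle w,v_a\rangle|$ are at most $1/2$. The Gaussian tail bound and a union bound give $\int\ell_\xi(w)\,d\Pi_v\le K/n$.

Thus (4) implies
$$\frac1n\sum_j\mathbf 1\{F(W_j)>\theta\}\le4\,\mathbb P(4F(W)>\theta)+\frac{4K}n+\frac{8K\log n}{n\theta}+\frac{2\Xi}n .$$
Integrate over $\theta\in[1/n,1]$ and use $0\le F\le1$:
$$\frac1n\sum_jF(W_j)\le16S_K(W)+\frac{1+4K+8K\log^2n}n+\frac{2(1-1/n)\,\Xi}n .$$
The right side does not depend on the $u_a$. Maximize over them and take expectations. ∎

### B.3 Proof of Theorem 2

**(a)** Let $J$ be an independent uniform index. Then $Y_J=g_J+r_J$ is a decomposition of a vector with law $P_Y$. It satisfies $S_K(r_J)\le\mathbb E\hat S_K(r)$ and $\mathbb E|g_J|^2=\mathbb E\|g\|_n^2$.

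**(b)** Take any decomposition $Y=G+W$. On $\{|G|^2>V\}$, replace $(G,W)$ by $(Y,0)$. This increases neither $\mathbb E|G|^2$ nor $S_K(W)$, and it ensures $|W|^2\le4V$.

Extend the sample to independent triples $(Y_j,G_j,W_j)$. Apply Lemma B, and then Lemma C to $W/(2\sqrt V)$. The expectation in the statement is at most
$$\frac{10}\alpha\left(16S_K(W)+\frac{\mathbb E|G|^2}t+\frac{52KV\log^2n}n\right).$$
Take the infimum over decompositions.

**(c)** We build discrete functions $Z_0,Z_1,\dots$ of $Y$, with $Z_0$ constant. Given $Z_s$, put $W_s=Y-\mathbb E[Y\mid Z_s]$ and $\eta_s=S_K(W_s)$. If $\eta_s=0$, keep $Z_{s+1}=Z_s$.

Otherwise take directions attaining $\eta_s$, and let $a$ be the random index of a maximizing direction. Put $\gamma=\langle W_s,u_a\rangle$, so that $\mathbb E\gamma^2=\eta_s$. Let $N$ be an integer nearest to $\gamma/\sqrt{\eta_s}$, and set $Z_{s+1}=(Z_s,a,N)$. Subtracting $\sqrt{\eta_s}Nu_a$ from $W_s$ shows that
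$$\mathbb E|W_s|^2-\mathbb E|W_{s+1}|^2\ge\mathbb E\big[\gamma^2-(\gamma-\sqrt{\eta_s}N)^2\big]\ge\tfrac34\eta_s . \tag{5}$$

We have $\mathbb EN^2\le9/4$. Adding an independent uniform variable on $[-\frac12,\frac12]$ and using the Gaussian maximum-entropy bound gives $H(N)\le\frac12\log\big(2\pi e(\frac94+\frac1{12})\big)<2$. Therefore $H(Z_t)\le t(I+2)\le4tI$. For every $s\le t$, concavity of $B$ now gives
$$\mathbb E|\mathbb E[Y\mid Z_s]|^2\le B(4tI)\le4B(tI).$$

Summing (5) shows that some $s<t$ has $\eta_s\le\frac{16}3B(tI)/t$. For this $s$, the decomposition $G=\mathbb E[Y\mid Z_s]$, $W=W_s$ gives $\Gamma_t\le(\frac{16}3+4)B(tI)/t$. ∎

## Appendix C: Proof of the Minimax Bound

For the upper bound, use Theorem 3 or the zero forecast. The latter has excess risk $\|\mu\|^2\le B(\mathrm{MI}(X;Y))\le\beta(I)$.

The lower bound uses two standard facts.

**Assouad's argument** (Tsybakov, 2009, Chapter 2). Consider laws indexed by sign vectors $\theta$. Suppose that $\theta_i$ sets one coordinate of $\mu$ equal to $h\theta_i$ on a set of histories of probability $w_i$. Suppose also that different signs control disjoint (history, coordinate) pairs, and that flipping one sign changes the law of the sample by at most $2/3$ in KL divergence. Then every learner has worst-case risk at least
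$$0.4\,h^2\sum_iw_i . \tag{6}$$
Indeed, Pinsker's inequality bounds the total variation between neighbors by $0.6$, and $(z-h)^2+(z+h)^2\ge2h^2$ for every estimate $z$. Average over $\theta$ and sum over $i$.

**Mean displacement.** If $P$ is centered and $s^2$-sub-Gaussian, the Donsker–Varadhan inequality gives
$$\Big|\int y\,dQ\Big|^2\le2s^2\,\mathrm{KL}(Q\|P). \tag{7}$$

Concavity also gives $\beta(R)\ge R\,\beta(mI)/(mI)$ for $R\le mI$.

### C.1 The Term $\beta(mI)/m$

Let $b=\lfloor\log_2K\rfloor$, $d=mb$ and $\lambda=\beta(mI)/(4mI)$. Then $d\le T$ and $\beta(mI)/6\le d\lambda\le V$.

Set $Y=\sqrt\lambda\,\varepsilon$, padded with zeros, where $\varepsilon=(\varepsilon_1,\dots,\varepsilon_b)$ consists of $b$ blocks in $\{\pm1\}^m$. Given $X=x$, let $\varepsilon$ have density
$$q_x(\varepsilon)=\prod_{l=1}^b\left(1+\frac13\sin\frac{\langle\theta_{x,l},\varepsilon_l\rangle}{\sqrt m}\right),\qquad\theta_{x,l}\in\{\pm1\}^m,$$
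with respect to the uniform law. Each factor has mean one by symmetry.

*Membership in $\mathcal P$.* We have $(2/3)^b\le q_x\le(4/3)^b$, so $\chi\le\sup\rho\le2^b\le K$. Apply (7) to $P_{Y\mid Z}$, with the uniform law on the scaled cube as reference. For $I\le R\le mI$, this gives
$$B(R)\le2\lambda\big(R+b\log\tfrac43\big)\le4\lambda R\le\beta(R).$$

*Separation.* Given $X=x$, coordinate $(l,i)$ of $Y$ has mean $h\theta_{x,l,i}$, where
$$h=\frac{\sqrt\lambda}3\sin(m^{-1/2})\cos^{m-1}(m^{-1/2})\ge0.14\sqrt{\lambda/m}.$$
Here we used $\sin z\ge0.84z$ on $[0,1]$ and $(1-\frac1{2m})^{m-1}\ge\frac12$.

*Indistinguishability.* Flipping one sign changes one factor of one $q_x$ by at most $2/(3\sqrt m)$. That factor is at least $2/3$. So the $\chi^2$ divergence given $X=x$, and hence the KL divergence, is at most $2/(3m)$. The divergence between the samples is at most $(n/p)\cdot2/(3m)=2/3$.

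Since $\sum_iw_i=d$, (6) gives risk at least $c\,d\lambda/m\ge c'\beta(mI)/m$.

### C.2 The Term $\min\{\beta(I),KV/n\}$

Partition $\{1,\dots,p\}$ into $K$ nonempty groups, each of probability at most $2/K$, and let $S$ be the group containing $X$. Put
$$\gamma^2=\frac1{16}\min\left\{\frac{\beta(I)}V,\frac Kn\right\}.$$
Given $X$ with $S=s$, let the coordinates of $Y$ be independent, with values $\pm\sqrt{V/T}$ and means $\gamma\theta_{s,i}\sqrt{V/T}$.

*Membership in $\mathcal P$.* We have $|Y|^2=V$, and $\chi\le K$ by (1). Given $S$, the vector $N=Y-\mathbb E[Y\mid S]$ is $(V/T)$-sub-Gaussian by Hoeffding's lemma.

Let $Z$ be generated from $Y$ with $\mathrm{MI}(Y;Z)\le R$. Then $\mathrm{MI}(Y;Z\mid S)\le R$. By (7) and the assumption on $T$, for $I\le R\le mI$,
$$\mathbb E|\mathbb E[Y\mid Z]|^2\le2\gamma^2V+2\,\mathbb E|\mathbb E[N\mid Z,S]|^2\le\frac{\beta(I)}8+\frac{4VR}T\le\beta(R).$$

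*Indistinguishability.* Flipping one sign changes the law of the sample by at most
$$n\cdot\frac2K\cdot\frac{4\gamma^2}{1-\gamma^2}\le\frac8{15}$$
in KL divergence. Here $h^2=\gamma^2V/T$ and $\sum_iw_i=T$, so (6) gives risk at least $0.4\gamma^2V$.

The larger of the two lower bounds is at least half their sum. This proves Theorem 4. ∎

## Appendix D: Linear Transformations of the Target

Take $K=T=m^2$, $p=m^4$ and $n=m^5$. Let $X$ be uniform on $\{1,\dots,p\}$ with one-hot features, and let $S=S(X)$ be uniform on $\{1,\dots,K\}$. Put
$$Y=\sqrt m\,\mathbf e_S+\varepsilon ,$$
where $\mathbf e_s$ is a standard basis vector and $\varepsilon$ is uniform on $\{\pm1\}^T$, independently of $X$. Assumptions (A1)–(A3) hold with $V=4m^2$ for large $m$. Applying (2) with $G=\sqrt m\,\mathbf e_S$ and $\sigma=1$ gives $\mathcal E\le C\log m$.

Now regress $AY_j$ on the features. A history $x$ that was observed $N\ge1$ times is forecast by $A$ applied to the average of its futures. The binomial count $N$ has mean $m$ and satisfies $\mathbb P(N\ge1)\ge1/2$. By Cauchy–Schwarz, $\mathbb E[\mathbf 1\{N\ge1\}/N]\ge1/(4m)$.

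Averaging the squared bias and the variance over $x$ bounds the excess risk below by
$$\frac12\cdot\frac mK\|A-\mathrm{Id}\|_F^2+\frac{\|A\|_F^2}{4m}\ge\frac{\|A-\mathrm{Id}\|_F^2+\|A\|_F^2}{4m}\ge\frac T{8m}=\frac m8 .$$
This proves Proposition 6. ∎
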